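# A Short Regret Analysis for Stochastic Bandits with Context Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kirschner and Krause (2019) bound the regret of the UCB algorithm in a linear bandit where the learner is shown a distribution over contexts but never the context itself. Their theorem covers both exact expected features and features estimated by sampling. We give one short, self-contained proof for the two cases, with the original confidence radii and constants. The idea is to condition on the history before the samples of a round are drawn, so that the sampling error enters through a single exponential moment. This removes the uniform concentration of the features, the second regret decomposition and the matrix lemma for biased regression from the original analysis. The same argument permits a smaller confidence radius that does not depend on the horizon.

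## 1 Introduction

A contextual bandit is a repeated decision problem in which the reward of an action depends on side information called the context. Only the reward of the chosen action is revealed, so the learner has to estimate the reward function while acting on it. For linear rewards, the upper confidence bound (UCB) algorithm does this with regret $\tilde O(d\sqrt T)$ in dimension $d$ over $T$ rounds.

Kirschner and Krause (2019) showed that this rate survives when the learner knows only the distribution of the context. Their algorithm runs UCB on feature vectors averaged over that distribution, either exactly or over a sample. The sampled case is the harder one. The action is selected using the same samples that define its features, which biases both the regression and the regret. The original proof therefore adds a second analysis, which controls the sampling error of every action in every round and tracks it through a new regret decomposition and a new confidence bound.

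We show that one argument handles both cases. Before the samples of a round are drawn, the true regret minus the gap between the estimated features is a bounded random variable with a small mean. A single Chernoff bound therefore accounts for the hidden context and for the sampling errors of the chosen and the optimal action. The moment estimate that bounds this mean also bounds the bias of the regression. We assume no result on bandits or self-normalized processes, and prove what is needed in place. Section 5 compares the two proofs and credits the standard steps.

## 2 Linear Bandits with Context Distributions

Let $\mathcal X$ be the action set and $\mathcal C$ the context set. The reward function is $f(x,c)=\phi_{x,c}^\top\theta$, with known features $\phi_{x,c}\in\mathbb R^d$ and unknown $\theta\in\mathbb R^d$, where $\|\phi_{x,c}\|_2\le1$ and $\|\theta\|_2\le1$. A random variable $Z$ is called $s$-subgaussian if $\mathbb E e^{aZ}\le e^{a^2s^2/2}$ for all $a\in\mathbb R$.

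Round $t$ begins with a distribution $\mu_t$ on $\mathcal C$, which may depend arbitrarily on earlier rounds. The learner may draw independent samples from $\mu_t$, and then picks $x_t\in\mathcal X$. Conditionally on everything so far, the hidden context $c_t$ has law $\mu_t$. The learner receives $y_t=f(x_t,c_t)+\epsilon_t$, where $\epsilon_t$ is $\sigma$-subgaussian conditionally on everything that precedes it, including $c_t$.

We write $\mathbb E_t$ for the expectation given $\mu_t$ and all variables of earlier rounds. In particular, $\mathbb E_t$ *averages over the samples and the action of round $t$*.

Let $\bar\psi_{x,t}=\mathbb E_{c\sim\mu_t}[\phi_{x,c}]$, and let $x_t^*$ be a maximizer of $\bar\psi_{x,t}^\top\theta$ determined by $\mu_t$. As usual, all maximizers are assumed to exist and to be measurable. The regret is
$$
\mathcal R_T=\sum_{t=1}^T r_t,\qquad r_t=f(x_t^*,c_t)-f(x_t,c_t).
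$$

## 3 Background

We use three textbook facts. Throughout, $\|v\|_V^2=v^\top Vv$.

**Hoeffding's lemma** (Hoeffding, 1963). If $X$ takes values in an interval of length $2s$, then $X-\mathbb EX$ is $s$-subgaussian.

**Ville's inequality** (Ville, 1939). With probability at least $1-p$, a nonnegative supermartingale started at $1$ never exceeds $1/p$. In particular, if $X_t$ is determined by the end of round $t$ and $\mathbb E_te^{X_t}\le1$, then with probability at least $1-p$,
$$
\sum_{s=1}^tX_s\le\log\frac1p\qquad\text{for all }t. \tag{1}
$$

**The Gaussian integral.** Let $U\sim\mathcal N(0,\tau^{-1}I_d)$ and $S\in\mathbb R^d$, and let $A$ be symmetric with $V=\tau I_d+A$ positive definite. Completing the square gives
$$
\mathbb E\exp\Big(U^\top S-\tfrac12U^\top AU\Big)=\Big(\frac{\tau^d}{\det V}\Big)^{1/2}\exp\Big(\tfrac12\|S\|_{V^{-1}}^2\Big). \tag{2}
$$
Take $d=1$ and $\tau=3/2$. For a $1$-subgaussian $Z$ independent of $U$, two uses of (2) give
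$$
\mathbb Ee^{Z^2/3}=\mathbb Ee^{UZ}\le\mathbb Ee^{U^2/2}=\sqrt3. \tag{3}
$$

## 4 UCB with Expected and Sampled Features

Fix a regularizer $\lambda>0$, a horizon $T$ and $\delta\in(0,1)$. The algorithm of Kirschner and Krause has two variants. The sampled one requires $\mathcal X$ to be finite.

> **Algorithm 1.** Start from $V_0=\lambda I_d$ and $\hat\theta_0=0$. In round $t=1,\dots,T$:
>
> 1. *Expected variant:* set $\psi_{x,t}=\bar\psi_{x,t}$.
>    *Sampled variant:* draw $\tilde c_{t,1},\dots,\tilde c_{t,t}\sim\mu_t$ and set $\psi_{x,t}=\frac1t\sum_{l=1}^t\phi_{x,\tilde c_{t,l}}$.
> 2. Play an action $x_t$ that maximizes the index $\psi_{x,t}^\top\hat\theta_{t-1}+\beta_{t-1}\|\psi_{x,t}\|_{V_{t-1}^{-1}}$, and write $\psi_t=\psi_{x_t,t}$.
> 3. Observe $y_t$. Set $V_t=V_{t-1}+\psi_t\psi_t^\top$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}\psi_sy_s$.

Let $\gamma_t=\log(\det V_t/\det V_0)$ and $\rho=\sqrt{4+\sigma^2}$. Their confidence radii are
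$$
\beta_t=\rho\sqrt{\gamma_t+2\log\tfrac2\delta}+
\begin{cases}\sqrt\lambda\,\|\theta\|_2&\text{(expected)},\\ B+\lambda&\text{(sampled)},\end{cases}
\qquad B=\sqrt{8\log(T)\log\frac{\pi^2T^2|\mathcal X|}{3\delta}}.
$$
Since $V_t$ depends on $x_t$, round $t$ uses $\beta_{t-1}$, as in their Section 3. The proof is unchanged if that round uses any radius between $\beta_{t-1}$ and $\beta_T$.

**Theorem 1** (Kirschner and Krause, 2019, Theorem 1). *Let $N=4$ for the expected variant and $N=2\pi|\mathcal X|T/3$ for the sampled variant. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathcal R_T\le\beta_T\sqrt{8T\gamma_T}+4\sqrt{2T\log\frac N\delta}.
$$

The AM–GM inequality for the eigenvalues of $V_T$ gives $\gamma_T\le d\log(1+T/(\lambda d))$, so the bound is of order $d\sqrt T$ up to logarithmic factors.

### 4.1 Regret analysis: Proof of Theorem 1

Define the bias, the noise and the gap of round $t$ by
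$$
b_t=(\psi_t-\bar\psi_{x_t,t})^\top\theta,\qquad
\eta_t=y_t-\bar\psi_{x_t,t}^\top\theta,\qquad
g_t=\max\big\{0,\,(\psi_{x_t^*,t}-\psi_t)^\top\theta\big\}.
$$
Then $y_t=\psi_t^\top\theta-b_t+\eta_t$, and $g_t\in[0,2]$ because all features lie in the unit ball. Set $\kappa=0$ for the expected variant and $\kappa=\log(\sqrt3\,|\mathcal X|)$ for the sampled variant. The next lemma contains all that we need to know about sampling.

**Lemma 1.** *In every round,*
$$
\mathbb E_te^{b_t^2/3}\le e^{\kappa/t}\qquad\text{and}\qquad\mathbb E_t[r_t-g_t]\le\sqrt{3\kappa/t}.
$$

*Proof.* In the expected variant $b_t=0$. In the sampled variant, each $Z_x=\sqrt t\,(\psi_{x,t}-\bar\psi_{x,t})^\top\theta$ is $1$-subgaussian under $\mathbb E_t$, by Hoeffding's lemma and the independence of the samples. Since $\sqrt t\,b_t$ is one of the $Z_x$, Jensen's inequality and (3) give
$$
\big(\mathbb E_te^{b_t^2/3}\big)^t\le\mathbb E_te^{tb_t^2/3}\le\sum_{x\in\mathcal X}\mathbb E_te^{Z_x^2/3}\le e^\kappa.
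$$
For the second claim, note that
$$
r_t-g_t\le(\phi_{x_t^*,c_t}-\psi_{x_t^*,t})^\top\theta+(\psi_t-\phi_{x_t,c_t})^\top\theta.
$$
The first term has mean zero under $\mathbb E_t$, because $x_t^*$ is determined by $\mu_t$. Averaging the second term over $c_t$ gives $b_t$. Finally, $\mathbb E_tb_t\le\sqrt{3\kappa/t}$ by the first claim and the convexity of $z\mapsto e^{z^2/3}$. ∎

*Proof of Theorem 1.*

**Tail bounds.** Given everything up to the choice of $x_t$, the vector $\psi_t$ is fixed and $f(x_t,c_t)\in[-1,1]$ has mean $\bar\psi_{x_t,t}^\top\theta$. Integrating first over $\epsilon_t$ and then over $c_t$ shows that $\eta_t$ is conditionally $\sqrt{1+\sigma^2}$-subgaussian, and hence $\rho$-subgaussian. With $S_t=\sum_{s\le t}\psi_s\eta_s$, the process
$$
\exp\Big(u^\top S_t/\rho-\tfrac12\sum_{s\le t}(u^\top\psi_s)^2\Big)
$$
is therefore a supermartingale started at $1$ for each $u\in\mathbb R^d$. By Tonelli's theorem, so is its average over $u\sim\mathcal N(0,\lambda^{-1}I_d)$. By (2), this average equals $\exp\big(\|S_t\|_{V_t^{-1}}^2/(2\rho^2)-\gamma_t/2\big)$. Ville's inequality gives, with probability at least $1-\delta/2$,
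$$
\|S_t\|_{V_t^{-1}}\le\rho\sqrt{\gamma_t+2\log\tfrac2\delta}\qquad\text{for all }t. \tag{4}
$$

By Lemma 1, inequality (1) applies to $X_t=b_t^2/3-\kappa/t$. Since $r_t-g_t\in[-4,2]$, Lemma 1 and Hoeffding's lemma show that it also applies to $X_t=a(r_t-g_t-\sqrt{3\kappa/t})-9a^2/2$ for any fixed $a>0$. Take $p=\delta/4$ and $a=\sqrt{2\log(4/\delta)/(9T)}$. This gives
$$
\sum_{s\le t}b_s^2\le\sum_{s\le t}\frac{3\kappa}s+3\log\frac4\delta\qquad\text{for all }t, \tag{5}
$$
$$
\mathcal R_T\le\sum_{t=1}^Tg_t+\sum_{t=1}^T\sqrt{\frac{3\kappa}t}+3\sqrt{2T\log\frac4\delta}. \tag{6}
$$
The bounds (4)–(6) hold together with probability at least $1-\delta$. We work on this event, and the rest of the proof is deterministic.

**Estimation error.** The vector $v=\hat\theta_t-\theta$ satisfies $V_tv=S_t-\sum_{s\le t}b_s\psi_s-\lambda\theta$. Since $\|v\|_{V_t}^2=\sum_{s\le t}(\psi_s^\top v)^2+\lambda\|v\|_2^2$, Cauchy–Schwarz treats the bias and the regularizer together:
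$$
\|v\|_{V_t}^2=S_t^\top v-\Big(\sum_{s\le t}b_s\psi_s^\top v+\lambda\theta^\top v\Big)
\le\|v\|_{V_t}\bigg(\|S_t\|_{V_t^{-1}}+\sqrt{\sum_{s\le t}b_s^2+\lambda\|\theta\|_2^2}\,\bigg). \tag{7}
$$

**Constants.** If $T\le3$, the theorem follows from $\mathcal R_T\le2T\le4\sqrt{2T\log2}$ and $N\ge2$. So let $T\ge4$, and put $\ell=\kappa+\log(4/\delta)$. Then $\ell\le\log(N/\delta)$ in both variants, since $4\sqrt3\le2\pi T/3$.

In the expected variant, the square root in (7) equals $\sqrt\lambda\,\|\theta\|_2$. In the sampled variant, (5) gives for $t\le T$
$$
\sum_{s\le t}b_s^2\le3\ell(1+\log T)\le6\log(T)\log\frac N\delta\le B^2 .
$$
As $B\ge1/2$, the square root is then at most $\sqrt{B^2+\lambda}\le B+\lambda$. In both variants, (4) and (7) thus yield
$$
\|\hat\theta_t-\theta\|_{V_t}\le\beta_t\qquad\text{for }0\le t\le T. \tag{8}
$$

**Optimism.** Let $w_t=\|\psi_t\|_{V_{t-1}^{-1}}^2$, so that $\det V_t=(1+w_t)\det V_{t-1}$. By (8), the index of $x_t^*$ is at least $\psi_{x_t^*,t}^\top\theta$, and the index of $x_t$ is at most $\psi_t^\top\theta+2\beta_{t-1}\sqrt{w_t}$. Since $x_t$ maximizes the index, $g_t\le2\beta_T\sqrt{w_t}$. We also have $g_t\le2\le2\beta_T$, so
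$$
g_t^2\le4\beta_T^2\min\{1,w_t\}\le8\beta_T^2\log(1+w_t)=8\beta_T^2(\gamma_t-\gamma_{t-1}).
$$
Summing and applying Cauchy–Schwarz gives $\sum_tg_t\le\beta_T\sqrt{8T\gamma_T}$. By $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and Cauchy–Schwarz again, the other two terms of (6) add up to at most
$$
\sqrt{12T\kappa}+\sqrt{18T\log(4/\delta)}\le\sqrt{30T\ell}\le4\sqrt{2T\log(N/\delta)}.\qquad∎
$$

### 4.2 When the horizon is unknown

The sampled radius above requires $T$ in advance, but the proof needs only the smaller radius that (4), (5) and (7) provide. It also allows any sample sizes.

**Theorem 2.** *Run the sampled variant with a deterministic number $L_t\ge1$ of samples in round $t$, and with*
$$
\beta_t=\sqrt{(1+\sigma^2)\Big(\gamma_t+2\log\frac2\delta\Big)}+\sqrt{\lambda+\sum_{s\le t}\frac{3\kappa}{L_s}+3\log\frac4\delta},\qquad\kappa=\log(\sqrt3\,|\mathcal X|).
$$
*For each $T$, with probability at least $1-\delta$,*
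$$
\mathcal R_T\le\beta_T\sqrt{8T\gamma_T}+\sum_{t=1}^T\sqrt{\frac{3\kappa}{L_t}}+3\sqrt{2T\log\frac4\delta}.
$$

*Proof.* Lemma 1 holds with $\kappa/L_t$ in place of $\kappa/t$ by the same proof, and hence so do (5) and (6). The proof of (4) is valid with $\rho=\sqrt{1+\sigma^2}$. Now (7) gives (8) directly. The optimism step applies because $\beta_t$ is nondecreasing and at least $1$. ∎

For $L_t=t$, sampling adds a term of order $\sqrt{\log(2t)\log(2|\mathcal X|)+\log(1/\delta)}$ to the radius, in place of $\sqrt{\log(T)\log(|\mathcal X|T/\delta)}$. The logarithm in the additive regret term no longer contains $T$.

## 5 Related Work

The closest work is Kirschner and Krause (2019), to whom the model, the algorithm and Theorem 1 are due. Theirs is the only earlier proof of both parts that we know. Lin and Moothedath (2022) adapt their analysis to a distributed problem with expected features. Yan et al. (2025) study imputed features and mention Monte Carlo averages, but assume exact expectations in the analysis.

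The original proof takes the confidence set and the regret bound of linear UCB as given. For sampled features it then adds three steps, which we replace as follows.

- A second regret decomposition separates a martingale from the sampling error of the chosen action. Here that error is the drift of $r_t-g_t$, and (6) covers both variants.
- Hoeffding's inequality is made uniform over all actions and rounds, and the result is summed once for the regret and once for the estimator. Here both sums come from the moment in Lemma 1, with no union bound over rounds.
- A separate confidence lemma for biased observations is proved by a singular value decomposition. Here the bias is absorbed by the Cauchy–Schwarz step in (7), which the regularizer requires anyway.

Our proof also settles two details of the stated constants. The two estimates in their Appendix A.1 combine to $4\sqrt{2T\log(2/\delta)}+4\sqrt{T\log(\pi^2|\mathcal X|T^2/(3\delta))}$, which exceeds the stated additive term for large $T$. Their sampled radius contains $\lambda$ where their lemma gives $\sqrt\lambda$, which matters for $\lambda<1$. Neither point affects the rate, and Section 4.1 shows that the theorem holds as stated.

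The linear bandit steps of our proof are not new. For expected features alone, the argument is the usual one written out in full. The saving is that the sampled case now costs only Lemma 1, inequality (5) and a comparison of constants. Inequality (4) is due to Abbasi-Yadkori et al. (2011), and its proof is the method of mixtures (Robbins and Siegmund, 1970; de la Peña et al., 2004), as presented by Lattimore and Szepesvári (2020, Chapter 20). The optimism step follows Dani et al. (2008) and Abbasi-Yadkori et al. (2011), and (6) is the Azuma–Hoeffding argument with a drift.

The tools used for the bias are also known. Inequality (3) is a standard property of subgaussian variables (Wainwright, 2019, Theorem 2.6). Summing exponential moments over the candidates is the usual route to maximal inequalities (Boucheron et al., 2013, Section 2.5). Russo and Zou (2020) bound the mean and the mean square of a selection bias in much greater generality. The bias estimate in (7) is a form of the projection bound that appears in Kirschner and Krause (2019) and in Zanette et al. (2020, Lemma 8).

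## 6 Conclusion

We proved both parts of the regret bound of Kirschner and Krause by one argument, starting from Hoeffding's lemma, Ville's inequality and a Gaussian integral. Once we condition before the samples are drawn, the expected and the sampled variant differ only in the value of $\kappa$. The argument also covers arbitrary sample sizes and an unknown horizon.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Dani, V., Hayes, T. P., and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. *Conference on Learning Theory*.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32.

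Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Kirschner, J. and Krause, A. (2019). Stochastic bandits with context distributions. *Advances in Neural Information Processing Systems 32*. arXiv:1906.02685.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Lin, J. and Moothedath, S. (2022). Distributed stochastic bandit learning with delayed context observation. arXiv:2207.14391.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics*, 41.

Russo, D. and Zou, J. (2020). How much does your data exploration overfit? Controlling bias via information usage. *IEEE Transactions on Information Theory*, 66. arXiv:1511.05219.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

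Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.

Yan, H., Zhang, H., and Guo, Y. (2025). Learning with incomplete context: linear contextual bandits with pretrained imputation. arXiv:2510.09908.

Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. *International Conference on Machine Learning*. arXiv:2003.00153.
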